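# Stochastic Recursive Gradients with Learned Quadrature for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a point with $\|\nabla P\|^2\le\epsilon$ for an average of $n$ smooth nonconvex functions takes $\Theta(n+\sqrt n/\epsilon)$ oracle calls in the worst case. We give a recursive gradient method that is never slower than this in order, and is polynomially faster when the components are close to linearly dependent. It discovers the dependence through the oracle alone. If the components span a space of dimension $k$, the optimal complexity is $\Theta(n+\min\{nk,\sqrt n/\epsilon\}+\sqrt k/\epsilon)$. For an arbitrary profile of approximate ranks, our upper and lower bounds agree up to a factor $\log^2 n$. We also improve the linear rate for gradient dominated functions.

## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

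with smooth, possibly nonconvex components. We are given a point $\tilde w_0$ with $P(\tilde w_0)-\inf P\le\Delta$ and seek an *$\epsilon$-accurate* point, meaning $\|\nabla P(w)\|^2\le\epsilon$. Cost is measured in calls to the incremental first-order oracle (IFO), which returns $(f_i(w),\nabla f_i(w))$ for a chosen pair $(i,w)$. We write $K=L\Delta/\epsilon$, where $L$ is the smoothness constant.

Nguyen, Liu, Scheinberg and Takáč [1] proved that one inner loop of SARAH reaches this accuracy in expectation with $O(n+K^2)$ calls. For $\tau$-gradient dominated objectives they obtained $O((n+L^2\tau^2)\log(1/\epsilon))$. SPIDER [2] and PAGE [3] lowered the first bound to $O(n+\sqrt nK)$, and PAGE lowered the second to $O((n+\sqrt nL\tau)\log(1/\epsilon))$. The rate $n+\sqrt nK$ is optimal under mean-squared smoothness [2, 3]. Peng, Tang and Jia [4] recently showed that it is optimal for individually smooth components too. No better bound can therefore depend on $n$ and $K$ alone.

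We show that the factor $\sqrt n$ is governed by how many essentially different components there are. Let $L_k$ be the mean-squared smoothness that remains after the components are approximated by linear combinations of the best $k$ functions. We call these numbers the *widths* of the sum; Section 3 defines them precisely. Every problem covered by [1] has $L_k\le L$. Table 1 shows what is gained when the widths decay.

**Table 1.** IFO complexities. The first three entries of the last column are optimal up to constants. The last row assumes $L\tau\ge\sqrt n$.

| Components | SARAH [1] | PAGE [3] | This paper |
|---|---|---|---|
| arbitrary | $n+K^2$ | $n+\sqrt nK$ | $n+\sqrt nK$ |
| rank $k$ | $n+K^2$ | $n+\sqrt nK$ | $n+\min\{nk,\sqrt nK\}+\sqrt kK$ |
| $L_{k-1}\le Lk^{-\alpha}$, $\alpha\ne\frac12$ | $n+K^2$ | $n+\sqrt nK$ | $n+n(K/\sqrt n)^{\frac1{1+\alpha}}+n^{(1/2-\alpha)_+}K$ |
| rank $k$, gradient dominated | $(n+L^2\tau^2)\log\frac1\epsilon$ | $(n+\sqrt nL\tau)\log\frac1\epsilon$ | $nk+(n+\sqrt kL\tau)\log\frac1\epsilon$ |

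Redundancy among components has been used before. The Hessian variance of [5, 6] measures the distance from the components to their mean, which corresponds to one direction known in advance. Neighborhoods and clusters of data points are used for convex problems in [7, 8], and Carathéodory reduction of the current gradients is used in [9]. Closest in spirit is the work of Jadbabaie, Makur and Shah [10], who exploit approximate low rank induced by smoothness in the data, for strongly convex losses. To our knowledge, the complexity of (1) in terms of the widths, with unknown approximating subspaces, has not been determined.

**Our contributions.**

- We introduce SARAH-Q, a recursive gradient method whose mini-batches are learned quadrature rules, and bound its cost for every sequence of widths. Its output is always $\epsilon$-accurate.
- A version that is given only $\Delta$ and $\epsilon$ never exceeds $O(n+\sqrt nK)$ expected calls. It adapts to the widths with a loss of at most $\log^2n$.
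- For gradient dominated functions, the cost of learning is paid once and does not multiply $\log(1/\epsilon)$.
- We prove lower bounds for all randomized algorithms. They show that both the cost of learning and the cost of descent are necessary.

## 2 Stochastic Recursive Gradient Algorithm with Learned Quadrature

Like SARAH, the method computes a full gradient and updates it with sampled gradient differences. We take normalized steps, as in SPIDER [2], and arrange the differences in a binary tree, as in nested and tree-based variance reduction [11, 12]. Three further ingredients are needed.

**Quadrature.** For a matrix $G$ with $n$ rows and a subspace $U\subseteq\mathbb R^n$, let $\operatorname{res}(G,U)=\|\Pi_{U^\perp}G\|_F$, where $\Pi$ denotes orthogonal projection. Lemma 1 supplies a distribution $\mathcal Q(U,b)$ of sparse weights $x\in[0,1]^n$. The error of the weighted mean $\frac1b\sum_ix_i(\cdot)_i$ depends only on the residual outside $U$.

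We apply these weights to

$$g_i(w,w')=\nabla f_i(w')-\nabla f_i(w),\qquad \beta_i(w,w')=f_i(w')-f_i(w)-\nabla f_i(w)^T(w'-w).$$

Let $G(w,w')$ be the $n\times(d+1)$ matrix with rows

$$n^{-1/2}\big(g_i^T/\|w'-w\|,\ \beta_i/\|w'-w\|^2\big),$$

and set $G(w,w)=0$.

**Learning.** A *learner* with capacity $k$ and threshold $h$ keeps a subspace $U$, initially $\{0\}$. When shown a matrix $G$ with $\operatorname{res}(G,U)>h$, it *updates*: it draws a standard Gaussian vector $z$ and adds $Gz$ to $U$. If $\dim U$ reaches $8k$, it resets $U$ to $\{0\}$.

**Auditing.** A subspace that has worked so far may fail in a new region. We compare the estimate on each block of steps with the estimates on its two halves. One block is then drawn in proportion to the disagreement and evaluated exactly.

We now fix the parameters. Assume $n\ge4$, repeating all components if necessary. Let $m=2^J$ be the largest power of two not exceeding $n$, and let $\mathcal B=\{1,2,4,\dots,m\}$. The inputs are a power of two $T$ and positive thresholds $(h_b)_{b\in\mathcal B}$ that are constant for $b\ge T$. Put

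$$\Lambda=\Big(\sum_{b\in\mathcal B}b^{1/4}h_b^{1/2}\Big)^2,\qquad r=\frac{\sqrt\epsilon}{1100\Lambda},\qquad b_j=\min\Big\{b\in\mathcal B:\ 2^j\le b^{3/4}\sqrt{\Lambda/h_b}\Big\}.\tag{2}$$

Since $\Lambda\ge\sqrt b\,h_b$, we have $b_j\le2^j$ for $0\le j\le J$. For each $k\in\mathcal B$ with $k\le T$ there is one learner, with capacity $k$ and threshold $h_k$. Level $j$ uses the learner of capacity $\min\{b_j,T\}$.

A *block of level $j$* is an interval $I=[a,e]\subseteq[0,m]$ with $e-a=2^j$ and $a$ a multiple of $2^j$. Its estimate $(D_I,B_I)$ of $\frac1n\sum_i(g_i,\beta_i)(w_a,w_e)$ is defined as follows.

- At level $0$ it is zero.
- At level $J$ it is exact.
- Otherwise the block is *inner*, and the estimate is $\frac1{b_j}\sum_ix_i(g_i,\beta_i)(w_a,w_e)$. Here $x\sim\mathcal Q(U,b_j)$ is drawn afresh, and $U$ is the subspace of the learner for level $j$.

For a block with halves $I'=[a,c]$ and $I''=[c,e]$, define the defects

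$$\zeta_I=D_I-D_{I'}-D_{I''},\qquad \xi_I=B_I-B_{I'}-B_{I''}-D_{I'}^T(w_e-w_c).$$

Both vanish if the three estimates are exact.

**Figure 1: SARAH-Q.**

> Initialize the learners. For $s=1,2,\dots$:
> 1. Compute $w=\text{SARAH-Q-IN}(\tilde w_{s-1})$.
> 2. If $\|\nabla P(w)\|^2\le\epsilon$, return $w$.
> 3. Let $\tilde w_s$ be whichever of $w$ and $\tilde w_{s-1}$ has the smaller value of $P$.

**Figure 2: SARAH-Q-IN$(w_0)$.**

> 1. Set $v_0=\nabla P(w_0)$. Draw $t_*$ uniformly from $\{0,\dots,m-1\}$.
> 2. For $t=0,\dots,m-1$:
>    - If $t<t_*$ and $v_t\ne0$, set $w_{t+1}=w_t-rv_t/\|v_t\|$. Otherwise set $w_{t+1}=w_t$.
>    - Compute $(D_I,B_I)$ for all blocks ending at $t+1$.
>    - For the longest of them, $I=[a,t+1]$, set $v_{t+1}=v_a+D_I$.
> 3. Give each block of positive level the score $\sigma_I=|\xi_I|/(rm)+\|\zeta_I\|\,\mathbf 1\{I\supseteq[t_*,t_*+1]\}$.
> 4. Unless all scores vanish, draw $I$ with probability proportional to $\sigma_I$. For each inner block $[a,e]$ among $I,I',I''$, compute $G(w_a,w_e)$ and show it to the learner for its level.
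> 5. Output $w_m$, which equals $w_{t_*}$.

## 3 Convergence Analysis

The hypothesis of [1] is the following.

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz.

We work with a more general one. Let $H(w,w')$ consist of the first $d$ columns of $G(w,w')$.

**Assumption 2 (widths).** There are numbers $L_0\ge L_1\ge\cdots$, with $L_0>0$ and $L_k=0$ for $k\ge n$, and subspaces $V_k\subseteq\mathbb R^n$ with $\dim V_k\le k$, such that

$$\operatorname{res}(H(w,w'),V_k)\le L_k\qquad\text{for all }w,w'\text{ and }k\ge0.$$

The case $k=0$ is mean-squared smoothness. Assumption 1 implies Assumption 2 with $L_k=L$ for $k<n$. The widths are the smallest valid numbers $L_k$. If the sum has *rank $k$*, meaning that the $f_i$ span a space of dimension at most $k$, we may take $L_k=0$. The algorithm is never given the subspaces $V_k$.

The next assumption is used only in Theorem 2.

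**Assumption 3 ($\tau$-gradient dominated).** $P(w)-\inf P\le\tau\|\nabla P(w)\|^2$ for all $w$.

Our bounds involve the geometric means

$$\Gamma_k=(L_0L_1\cdots L_{k-1})^{1/k}.$$

We call the thresholds *admissible* if $h_b>6\Gamma_{\min\{b,T\}}$ for all $b\in\mathcal B$. All proofs are in the supplementary material.

The first lemma is a balanced sampling result. Its proof adapts the cube method [13] and sub-isotropic rounding [14].

**Lemma 1.** For every subspace $U\subseteq\mathbb R^n$ and integer $1\le b\le n$, there is a distribution $\mathcal Q(U,b)$ on vectors $x\in[0,1]^n$ with at most $b+2\dim U+2$ nonzero entries such that the following holds. For every matrix $A$ with rows $a_1,\dots,a_n$,

$$\mathbb E\Big\|\frac1b\sum_ix_ia_i-\frac1n\sum_ia_i\Big\|^2\le\frac2b\operatorname{res}(A/\sqrt n,U)^2.$$

The second uses a volume argument of the kind developed for greedy reduced bases [15].

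**Lemma 2.** Suppose Assumption 2 holds. Show a learner with capacity $k\in\mathcal B$ and threshold $h>6\Gamma_k$ any adaptively chosen sequence of matrices $G(w,w')$. Its expected total number of updates is at most $8k$.

The third shows that the defects account exactly for the errors of the inner loop.

**Lemma 3.** In SARAH-Q-IN, with $I$ ranging over blocks of positive level,

$$P(w_m)-P(w_0)=-r\sum_{t<t_*}\|v_t\|+\sum_I\xi_I,\qquad \nabla P(w_m)=v_{t_*}+\sum_{I\supseteq[t_*,t_*+1]}\zeta_I.$$

**Lemma 4.** For any thresholds, an outer iteration uses at most $209n$ IFO calls. Suppose Assumption 2 holds and the thresholds are admissible. Then, conditionally on the past, with probability at least $1/2$ the iteration does at least one of the following:

1. It returns an $\epsilon$-accurate point.
2. It decreases $P$ by at least $rm\sqrt\epsilon/16$.
3. It updates a learner.

These lemmas give the main result.

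**Theorem 1.** Suppose Assumption 2 holds and the thresholds are admissible. Then SARAH-Q terminates almost surely, its output is $\epsilon$-accurate, and its expected number of IFO calls is

$$O\big(nT+\Lambda\Delta/\epsilon\big).$$

**Corollary 1.** If the numbers $L_k$ are known, the thresholds can be chosen so that the expected number of calls is $O(\mathcal U_1+\mathcal U_2)$, where

$$\mathcal U_1=\min_{k\ge1}\Big\{nk+\sqrt n\,\Gamma_k\frac\Delta\epsilon\Big\},\qquad \mathcal U_2=\Big(\sum_{b\in\mathcal B}b^{1/4}\Gamma_b^{1/2}\Big)^2\frac\Delta\epsilon.$$

Because the output is verified, the thresholds can also be found by doubling. Define

$$p_b=\frac1{\log_2(2m)}+\frac1{\log_2^2(2b)}+\frac1{\log_2^2(2m/b)}.$$

**Corollary 2.** There is an algorithm, given only $n$, $\Delta$ and $\epsilon$, that returns an $\epsilon$-accurate point under Assumption 2 after an expected number of calls

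$$O\Big(\mathcal U_1+\frac\Delta\epsilon\max_{b\in\mathcal B}\frac{\sqrt b\,\Gamma_b}{p_b^2}\Big).$$

This is $O(\mathcal U_1+\mathcal U_2\log^2n)$, and it is always $O(n+\sqrt nL_0\Delta/\epsilon)$.

Under Assumption 1 alone, this one algorithm thus attains the worst-case optimal rate and also benefits from whatever decay the widths have. We turn next to gradient dominated functions.

**Theorem 2.** Suppose Assumptions 2 and 3 hold, the thresholds are admissible, and $\|\nabla P(\tilde w_0)\|^2\ge2\epsilon$. Run SARAH-Q repeatedly, each time from the last output with target equal to half its squared gradient norm, and keep the learners between runs. An $\epsilon$-accurate point is reached after an expected number of calls

$$O\Big(nT+(n+\Lambda\tau)\log\frac{\|\nabla P(\tilde w_0)\|^2}{\epsilon}\Big).$$

For a sum of rank $k$, one can take $T=O(k)$ and $\Lambda=O(\sqrt kL_0)$.

## 4 Discussions on the Widths

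The two terms of Corollary 1 have the lower-bound counterparts

$$\mathcal L_1=\min_{k\ge1}\Big\{nk+\sqrt n\,L_{k-1}\frac\Delta\epsilon\Big\},\qquad \mathcal L_2=\max_{k\ge1}\sqrt k\,L_{k-1}\frac\Delta\epsilon.$$

**Theorem 3.** Fix $n$, $\Delta$, a sequence $(L_k)$ as in Assumption 2, and $\epsilon\le L_0\Delta/5$. Suppose a randomized algorithm makes at most $Q$ IFO calls and returns an $\epsilon$-accurate point with probability at least $2/3$ on every such problem, in every dimension. Then

$$Q=\Omega(\mathcal L_1+\mathcal L_2).$$

If success is required only on problems that also satisfy Assumption 1 with $L=L_0$, then $Q=\Omega(n+\mathcal L_1/\log n+\mathcal L_2)$.

By Markov's inequality, these bounds also apply to the expected cost of algorithms whose output is always accurate.

**Corollary 3.** For every sequence $(L_k)$, we have $\mathcal U_1+\mathcal U_2=O((\mathcal L_1+\mathcal L_2)\log^2n)$. For $K\ge5$, the minimax complexity under Assumption 2 is as follows.

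(a) If $L_0=\dots=L_{k-1}=L$ and $L_k=0$, it is

$$\Theta\big(n+\min\{nk,\sqrt nK\}+\sqrt kK\big).$$

(b) If $L_{k-1}=Lk^{-\alpha}$ for $k\le n$, with fixed $\alpha\ge0$ and $\alpha\ne1/2$, it is

$$\Theta\big(n+n(K/\sqrt n)^{1/(1+\alpha)}+n^{(1/2-\alpha)_+}K\big).$$

The algorithm of Corollary 2 attains (b) without knowing $L$ or $\alpha$.

**Remark 1.** For $\alpha>1/2$ and large $K$, the complexity is $\Theta(K)$. This is the cost of optimizing a single function, so the entire factor $\sqrt n$ disappears. For example, $\alpha=1$ and $K=n^{3/2}$ give $n^{3/2}$ calls, against the bound $n^2$ for PAGE.

**Remark 2.** Both cases arise for losses satisfying Assumption 1. The losses $(a_i^T\phi(w)-y_i)^2$, with a nonlinear map $\phi:\mathbb R^d\to\mathbb R^p$, have rank at most $\binom{p+2}2$ for every $n$.

For polynomial decay, let $f_i=\ell(\cdot\,;y_i)$ with $y_i\in[0,1]^p$, and suppose $\ell(\cdot\,;y)-\ell(\cdot\,;y')$ is $L\|y-y'\|_\infty$-smooth. Divide the cube into $\lfloor k^{1/p}\rfloor^p$ equal cells, and let $V_k$ consist of the vectors that are constant on each cell. This gives $L_k\le2L(k+1)^{-1/p}$. The algorithm does not need to see the $y_i$.

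## 5 Conclusion

The $\sqrt n$ in the complexity of nonconvex finite sums can be replaced by a quantity determined by their widths, at the price of some full passes spent on learning. We determined this trade-off up to constants for finite rank and for polynomial decay with $\alpha\ne1/2$. A gap of at most $\log^2n$ remains in general. The results concern oracle calls only: SARAH-Q stores subspaces of $\mathbb R^n$, and we have neither optimized its arithmetic cost nor tested it numerically.

---

# Supplementary Material

## A Technical Proofs

The letters $c$ and $C$, when used as constants, are positive and absolute and may change between occurrences.

### A.1 Proof of Lemma 1

Let $\bar x=(b/n)\mathbf 1$ and $U'=U+\operatorname{span}(\mathbf 1)$. Let $\mathcal X$ be the compact set of $x\in[0,1]^n$ that satisfy $x-\bar x\perp U'$ and have at most $b+2\dim U'$ nonzero entries.

Fix a positive definite matrix $\Sigma$ of trace one. We run a martingale starting at $\bar x$. Let $F=\{i:0<x_i<1\}$, and suppose $|F|>2\dim U'$. The matrix $(\Sigma_{il}/\sqrt{\Sigma_{ii}\Sigma_{ll}})_{i,l\in F}$ has trace $|F|$, so at least $|F|/2$ of its eigenvalues are at most $2$. By counting dimensions, there is a nonzero $y\perp U'$, supported on $F$, with

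$$y^T\Sigma y\le2\sum_i\Sigma_{ii}y_i^2.$$

Move to one of the two endpoints of $(x+\mathbb Ry)\cap[0,1]^n$, with probabilities that make the mean step zero. This shrinks $F$.

After at most $n$ steps, $|F|\le2\dim U'$. The sum $\sum_ix_i=b$ is preserved, so at most $b$ entries equal one, and the final $x$ lies in $\mathcal X$. Martingale increments are orthogonal, hence

$$\mathbb E\,(x-\bar x)^T\Sigma(x-\bar x)\le2\sum_i\Sigma_{ii}\operatorname{Var}(x_i)\le2b/n.$$

Thus $\min_{x\in\mathcal X}(x-\bar x)^T\Sigma(x-\bar x)\le2b/n$. By continuity, this holds for every positive semidefinite $\Sigma$ of trace one.

Apply the minimax theorem to these $\Sigma$ and the convex hull of $\{(x-\bar x)(x-\bar x)^T:x\in\mathcal X\}$. It gives a distribution on $\mathcal X$ with $\mathbb E(x-\bar x)(x-\bar x)^T\preceq(2b/n)\,\mathrm{Id}$. The error in the lemma equals $b^{-1}(x-\bar x)^T\Pi_{U^\perp}A$, and the claim follows. ∎

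### A.2 Proof of Lemma 2

With $u=(w'-w)/\|w'-w\|$, the last column of $G(w,w')$ is $\int_0^1s\,H(w,w+s(w'-w))u\,ds$. Therefore

$$\operatorname{res}(G(w,w'),V_i)\le\tfrac{\sqrt5}2L_i\qquad(i\ge0).\tag{3}$$

Put $\ell_i=\frac{\sqrt5}2L_i+\eta$, $\gamma=(\ell_0\cdots\ell_{k-1})^{1/k}$ and $\delta=\ell_k$. Since $h>6\Gamma_k$, we can choose $\eta>0$ so small that $h\ge5\gamma$.

**A comparison matrix.** For powers of two $i\le k$, let $W_i=V_1+V_2+V_4+\dots+V_i$. Decompose $\mathbb R^n$ orthogonally into

$$E_0=W_1,\qquad E_i=W_{2i}\cap W_i^\perp\quad(i=1,2,4,\dots,k/2),\qquad W_k^\perp.$$

We have $\dim E_0\le1$ and $\dim E_i\le2i$ for $i\ge1$. By (3), the projection of any $G=G(w,w')$ has Frobenius norm at most $\ell_i$ on $E_i$ and at most $\delta$ on $W_k^\perp$.

Let $R$ act as the scalar $\max\{i,1\}\delta^2/(k\ell_i^2)$ on $E_i$ and as the identity on $W_k^\perp$. Then $0\prec R\preceq\mathrm{Id}$ and $\operatorname{tr}(G^TRG)\le2\delta^2$.

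The numbers $\theta_i=\log(\ell_i/\delta)$, $i\le k$, are nonnegative and nonincreasing. Summing over $i=1,2,4,\dots,k/2$ therefore gives $\sum_ii\theta_i\le2\sum_{1\le t<k}\theta_t$. Consequently

$$-\log\det R\le2\theta_0+\log k+\sum_i2i\Big(2\theta_i+\log\frac ki\Big)\le8k\log\frac\gamma\delta+4k=4k\mu,$$

where $\mu=2\log(\gamma/\delta)+1\ge1$.

**A potential.** Let $y_1,\dots,y_s$ be the vectors added since the last reset, and let $Y$ be the matrix with these columns. They are almost surely linearly independent. Define

$$\Phi=\sum_{t\le s}\log\frac{\operatorname{dist}^2(y_t,\operatorname{span}(y_1,\dots,y_{t-1}))}{y_t^TRy_t}=\log\frac{\det Y^TY}{\prod_ty_t^TRy_t}.$$

Hadamard's inequality, eigenvalue interlacing and $R\preceq\mathrm{Id}$ give

$$\prod_ty_t^TRy_t\ge\det Y^TRY\ge\det R\,\det Y^TY.$$

Hence $\Phi\le4k\mu$ always.

Consider an update with $y=Gz$. The squared distance from $y$ to $U$ is distributed as $\sum_l\lambda_lz_l^2$, with $\lambda_l\ge0$ and $\sum_l\lambda_l=\operatorname{res}(G,U)^2>h^2$. By concavity and $\mathbb E\log z_1^2>-1.28$, its logarithm has mean at least $\log h^2-1.28$. By Jensen's inequality, $\mathbb E\log y^TRy\le\log(2\delta^2)$. The conditional mean increase of $\Phi$ is therefore at least

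$$2\log(\gamma/\delta)+\log(25/2)-1.28\ge\mu.$$

Apply optional stopping at bounded times and then monotone convergence. From the start, or from any reset, the expected number of updates up to the next reset is at most $4k$. By Markov's inequality, that next reset occurs with probability at most $1/2$. The expected total is at most $4k\sum_{l\ge0}2^{-l}=8k$. ∎

### A.3 Proof of Lemma 3

Let $I=[a,e]$ have halves $I'=[a,c]$ and $I''=[c,e]$. The longest block ending at $c$ is $I'$, so $v_c=v_a+D_{I'}$.

Put $Z_I=B_I+v_a^T(w_e-w_a)$. Then $Z_I=Z_{I'}+Z_{I''}+\xi_I$. For $I=[0,m]$ we have $Z_I=P(w_m)-P(w_0)$. For $I=[t,t+1]$ we have $Z_I=-r\|v_t\|\mathbf 1\{t<t_*\}$. Summing over the tree proves the first identity.

For blocks containing $[t_*,t_*+1]$, put $A_I=v_a+D_I$. This equals $\nabla P(w_m)$ at level $J$ and $v_{t_*}$ at level $0$. If $[t_*,t_*+1]\subseteq I''$, then $A_I-A_{I''}=\zeta_I$. Otherwise $w_c=w_e$, so $D_{I''}=0$ and $A_I-A_{I'}=\zeta_I$. Telescoping proves the second identity. ∎

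### A.4 Proof of Lemma 4

Write $\lambda_b=b^{3/4}\sqrt{\Lambda/h_b}$. If $b_j=b$, then $2^j\le\lambda_b$. If moreover $b>1$, then $2^j>\lambda_{b/2}$. Summing geometric series for each $b$ gives

$$\sum_j\frac{2^jh_{b_j}}{\sqrt{b_j}}\le2\sum_b\frac{\lambda_bh_b}{\sqrt b}=2\Lambda,\qquad \sum_j\frac{b_j}{2^j}\le2+4\sum_b\frac b{\lambda_b}=6.\tag{4}$$

**Cost.** Full passes are needed at $w_0$, at $w_m$, and at three points in the audit. The subspace used at level $j$ has dimension below $8b_j$. An inner block therefore evaluates at most $17b_j$ components, each at two points. By (4), the total is at most $5n+34m\cdot6\le209n$.

**Errors.** Condition on the past, which fixes $w_0$ and the subspaces. Call an inner block $[a,e]$ of level $j$ *faulty* if $\operatorname{res}(G(w_a,w_e),U)>h_{b_j}$, where $U$ is its subspace. Other blocks are never faulty. Call a block of positive level *clean* if neither it nor either half is faulty.

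Let $(\bar D_I,\bar B_I)$ be the exact values for a block of level $j$, and put

$$\operatorname{err}_I=\Big(\|D_I-\bar D_I\|^2+\frac{|B_I-\bar B_I|^2}{(2^jr)^2}\Big)^{1/2},\qquad \eta_j=2^jr\,h_{b_j}\sqrt{2/b_j}.$$

The weights of an inner block are independent of $(t_*,w_a,w_e)$, and $\|w_e-w_a\|\le2^jr$. Lemma 1 gives

$$\mathbb E\big[\operatorname{err}_I\mathbf 1\{I\text{ not faulty}\}\mid t_*\big]\le\eta_j.$$

This also holds at level $J$, where the error is zero. At level $0$ it follows from (3) with $i=0$, since $b_0=1$ and $h_1>6L_0$.

The defects of the exact values vanish. Hence both $\|\zeta_I\|$ and $|\xi_I|/(2^jr)$ are at most $\operatorname{err}_I+\operatorname{err}_{I'}+\operatorname{err}_{I''}$. Level $j$ has $m/2^j$ blocks, exactly one of which contains $[t_*,t_*+1]$. Using (4),

$$\mathbb E\sum_{I\text{ clean}}\sigma_I\le2\sum_{j=1}^J(\eta_j+2\eta_{j-1})\le12\sqrt2\,r\Lambda\le17r\Lambda.$$

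Let $S=\sum_I\sigma_I$. The audit draws $I$ with probability $\sigma_I/S$, so

$$\Pr\big(S>\sqrt\epsilon/16\text{ and the audited block is clean}\big)\le\frac{16\cdot17\,r\Lambda}{\sqrt\epsilon}\le\frac14.\tag{5}$$

**The stopping index.** Consider the run with the same random weights in which the iterates are never frozen. It is independent of $t_*$ and produces the same $v_0,\dots,v_{t_*}$. In that run, call $t\in\{0,\dots,m-1\}$ *early* if

$$\|v_t\|>\sqrt\epsilon/2\qquad\text{and}\qquad\sum_{l<t}\|v_l\|<m\sqrt\epsilon/8.$$

There are at most $m/4$ early indices, because any index preceded by $m/4$ of them violates the second condition. Thus $t_*$ is early with probability at most $1/4$.

With probability at least $1/2$, the index $t_*$ is not early and the event in (5) does not occur. There are then two cases.

- If $S\le\sqrt\epsilon/16$, Lemma 3 gives $\|\nabla P(w_m)\|\le9\sqrt\epsilon/16$ or $P(w_m)\le P(w_0)-rm\sqrt\epsilon/16$.
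- If $S>\sqrt\epsilon/16$, the audit includes a faulty block, so at least one update occurs. ∎

### A.5 Proof of Theorem 1

Call an outer iteration *productive* if it has one of the outcomes in Lemma 4. The first outcome occurs at most once. Since $P(\tilde w_s)$ never increases, the second occurs at most $16\Delta/(rm\sqrt\epsilon)$ times. The capacities sum to less than $2T$, so by Lemma 2 the expected number of updates is at most $16T$.

Each iteration that is executed is productive with conditional probability at least $1/2$. The expected number of iterations is therefore at most

$$2\Big(1+16T+\frac{17600\,\Lambda\Delta}{m\epsilon}\Big).\tag{6}$$

Multiply by $209n$ and use $n<2m$. The output is accurate by the stopping test. ∎

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, let $k$ attain $\mathcal U_1$, and let $T$ be the power of two in $[k,2k)$. Take $h_b=7\Gamma_{\min\{b,T\}}+\eta$ with $\eta=\sqrt n\,\epsilon/\Delta$. Then

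$$\sqrt\Lambda\le C\Big(\sum_bb^{1/4}\Gamma_b^{1/2}+n^{1/4}(\Gamma_k+\eta)^{1/2}\Big),$$

and Theorem 1 gives the claim.

For Corollary 2, run phases $T=1,2,4,\dots$, each from $\tilde w_0$ with new learners. In phase $T$, set $\lambda=nT\epsilon/\Delta$ and

$$h_b=\lambda p_b^2/\sqrt b\quad(b<T),\qquad h_b=\lambda/\sqrt n\quad(b\ge T).$$

Since $\sum_bp_b\le5$, we have $\Lambda=O(\lambda)$. Hence (6) is at most $C_0T$ for an absolute constant $C_0$. Stop the phase after $\lceil4C_0T\rceil$ iterations. It costs $O(nT)$ calls, and it succeeds with probability at least $3/4$ if its thresholds are admissible.

Let $\mathcal U'$ be the expression inside the $O(\cdot)$ in the corollary, and suppose $nT>6\mathcal U'$. Then $h_b>6\Gamma_b$ for $b<T$. Also $T$ exceeds the minimizer $k$ of $\mathcal U_1$, so $\lambda/\sqrt n>6\Gamma_k\ge6\Gamma_T$. All such phases are therefore admissible. Their costs double, while the probability of reaching each successive one falls by a factor of at least four. The expected total is $O(\mathcal U')$.

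The two simplified bounds follow from $p_b\ge1/\log_2(2m)$ and from $\sqrt b/p_b^2\le\sqrt b\log_2^4(2m/b)=O(\sqrt n)$, respectively. ∎

### A.7 Proof of Theorem 2

There are at most $\lceil\log_2(\|\nabla P(\tilde w_0)\|^2/\epsilon)\rceil$ runs. By Assumption 3, the ratio of the initial gap to the target is at most $2\tau$ in each run. Each run therefore has $O(1+\Lambda\tau/n)$ productive iterations of the first two kinds.

The thresholds do not depend on the target. Lemma 2 thus bounds the expected number of updates over all runs together by $16T$. The bound follows as in A.5.

For rank $k$, let $T$ be the least power of two exceeding $k$. Take $h_b=7L_0$ for $b\le k$ and $h_b=L_0/\sqrt n$ for $b>k$. These thresholds are admissible because $\Gamma_T=0$, and they give $\Lambda=O(\sqrt kL_0)$. ∎

### A.8 Proof of Theorem 3

We use a chain in the style of [16], with the bounded radial map and flat gates used in [4]. Its links are hidden either in rare components, as in [17], or densely, as in [4]. The additional requirement here is to control the rank.

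**Construction.** Fix integers $1\le N\le n$ and $M,q\ge1$. For $z=(z_1,\dots,z_M)\in(\mathbb R^q)^M$, put $\hat z_t=z_t/\sqrt{1+\|z_t\|^2}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Given vectors $X_{it}\in\mathbb R^q$, set

$$u_t=\frac1N\sum_{i=1}^NX_{it},\qquad x_0=1,\qquad x_t=u_t^T\hat z_t,$$

$$F_i(z)=\frac12\|z\|^2-\sum_{t=1}^M\psi(x_{t-1})\big(2+X_{it}^T\hat z_t\big),\qquad F=\frac1N\sum_{i=1}^NF_i.\tag{7}$$

We use two distributions.

- *Sparse.* Independently for each $t$, choose a uniform coordinate vector $u_t$ and an independent uniform index $i_t\le N$. Set $X_{it}=Nu_t\mathbf 1\{i=i_t\}$. Put $q'=1$.
- *Dense.* Let the $X_{it}$ be independent $\mathcal N(0,(N/q)\mathrm{Id})$ vectors. Put $q'=q$.

Call a dense instance *regular* if all $\|X_{it}\|\le2\sqrt N$ and all $\|u_t\|\in[0.99,1.01]$. Each of these conditions fails with probability at most $2e^{-cq}$. All sparse instances are called regular.

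**Rank, gap and smoothness.** In both cases the $F_i$ span a space of dimension at most $\min\{Mq'+1,N\}$. A regular instance has $F(0)-\inf F\le4M$.

The map $z_t\mapsto\hat z_t$ has bounded first and second derivatives, uniformly in $q$. Each $z_t$ enters at most two terms of the sum in (7). So in a regular dense instance, every $F_i$ is $C\sqrt N$-smooth.

In a sparse instance, $F_i$ is a common $C$-smooth function minus $N\sum_{t:i_t=i}\varphi_t$, where $\varphi_t=\psi(x_{t-1})x_t$. The same overlap bound gives

$$\sum_i\Big\|\sum_{t:i_t=i}\big(\nabla\varphi_t(z)-\nabla\varphi_t(z')\big)\Big\|^2\le2\sum_t\|\nabla\varphi_t(z)-\nabla\varphi_t(z')\|^2\le C\|z-z'\|^2.$$

Its mean-squared smoothness constant is therefore at most $C\sqrt N$.

**An unfinished chain has a large gradient.** We claim that, in a regular instance, $x_M\le1/4$ implies $\|\nabla F(z)\|\ge\delta_0$ for an absolute $\delta_0>0$.

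Let $t$ be the first index with $x_t\le1/2$. Then $\psi(x_{t-1})=1$, and with $\rho=\sqrt{1+\|z_t\|^2}$,

$$\nabla_{z_t}F=z_t-A\Big(\frac{u_t}\rho-\frac{(u_t^Tz_t)z_t}{\rho^3}\Big)$$

for some $A\in[1,C]$. Suppose this vector vanishes. Then $z_t=\theta u_t/\|u_t\|$ with $\theta(1+\theta^2)^{3/2}=A\|u_t\|\ge0.99$. This forces $\theta>0.6$, and hence $x_t>1/2$, a contradiction.

The norm of this vector depends continuously on $A$ and the Gram matrix of $(u_t,z_t)$. It tends to infinity with $\|z_t\|$, uniformly in the other variables. Compactness proves the claim, with $\delta_0$ independent of $N,M,q$.

**Finishing the chain is slow.** Suppose $Q\le NM/300$. We run the algorithm against a simulated oracle. All links start *closed*, and the first closed link is *current*.

A call to component $i$ discloses $X_{it}$ for the current link $t$. It is answered using (7) with the sum cut off after term $t$. The current link then opens if $i=i_t$ in the sparse case, or if it has been current for $\lceil N/256\rceil$ calls in the dense case. When a link opens, all its vectors are disclosed. Once all links are open, answers are exact.

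Simulated answers depend only on disclosed data. They equal the true answers whenever the query has $x_t\le1/4$ for every closed link. We check this condition for every query and for the output.

- In the sparse case, $u_t$ is independent of the history while link $t$ is closed. Fewer than $16$ coordinates of $\hat z_t$ exceed $1/4$, so $\Pr(x_t>1/4)\le16/q$.
- In the dense case, write $u_t=Y+Y'$, where $Y$ is the contribution of the disclosed vectors. There are fewer than $N/256$ of these, and in order of first disclosure they are independent Gaussians. Each of the possible partial sums $Y$ has norm at most $1/8$, except with probability $e^{-cq}$. Given the history, $Y'$ is a centered Gaussian with covariance at most $\mathrm{Id}/q$. Thus $\Pr(Y'^T\hat z_t>1/8)\le e^{-q/128}$.

Take $q$ sufficiently large in the sparse case, and any $q\ge C\log(2NM)$ in the dense case. By a union bound, with probability at least $3/4$ the instance is regular and the condition always holds.

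In the dense case, the budget is too small to open all links. In the sparse case, each link opens within $N/8$ calls of becoming current with conditional probability at most $1/8$. Opening all links within the budget requires this to happen for at least $M/2$ of them. By Markov's inequality, that has probability at most $1/4$.

So with probability at least $1/2$, the instance is regular and the true run outputs a point with $x_M\le1/4$. Some fixed regular instance therefore forces $\|\nabla F\|\ge\delta_0$ with probability at least $1/2$.

**Scaling.** Let $\ell=L_{\min\{Mq',N-1\}}$, and suppose

$$M\le\frac{c\,\ell\Delta}{\sqrt N\epsilon}.\tag{8}$$

Set $a=3\sqrt\epsilon/\delta_0$ and $s=Ca\sqrt N/\ell$. Form $n$ components by repeating each function $as\,F_i(w/s)$ exactly $\lfloor n/N\rfloor$ times and padding with zero functions. Their mean is $\vartheta as\,F(w/s)$ for some $\vartheta\in[1/2,1]$.

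The mean-squared smoothness is at most $\ell$, and the rank is at most $\min\{Mq'+1,N\}$. Hence Assumption 2 holds. Dense instances also satisfy Assumption 1 with constant $\ell\le L_0$.

For small $c$, (8) makes the gap at the origin at most $4Mas\le\Delta$. An unfinished chain has gradient norm at least $3\sqrt\epsilon/2$. Thus **(8) implies $Q>NM/300$.**

**The term $n$.** On $\mathbb R$, let $f_i(w)=\frac{L_0}2w^2-n\theta w\mathbf 1\{i=i_*\}$, with $i_*$ and $\theta=\pm3\sqrt\epsilon$ uniform and independent. Each component is $L_0$-smooth, all widths after the zeroth vanish, and the gap is $9\epsilon/(2L_0)\le\Delta$. No point is accurate for both signs of $\theta$. With at most $n/4$ calls, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. Hence $Q>n/4$.

**The term $\mathcal L_2$.** For $k\le n$, take $N=k$ and $M=\lfloor cL_{k-1}\Delta/(\sqrt k\epsilon)\rfloor$. If $M\ge1$, then (8) holds and $Q=\Omega(\sqrt kL_{k-1}\Delta/\epsilon)$. If $M=0$, this quantity is $O(n)$, which is already covered.

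**The term $\mathcal L_1$.** Take $N=n$. In the dense case, fix $q=\lceil C\log n\rceil$, which suffices for all $M\le n$. Let $M\ge0$ be the largest integer that satisfies $Mq'\le n-1$ and (8). Together with the bound $Q>n/4$, this gives $Q=\Omega(n(M+1))$.

Put $k=(M+1)q'$. By maximality, either $k\ge n$ and $L_k=0$, or $\sqrt nL_k\Delta/\epsilon<n(M+1)/c$. In both cases,

$$\mathcal L_1\le n(k+1)+\sqrt nL_k\Delta/\epsilon=O(q'n(M+1))=O(q'Q).$$

The sparse instances give the first assertion of the theorem, and the dense instances give the second. ∎

### A.9 Proof of Corollary 3

Let $A=\max_k\sqrt kL_{k-1}$. Then $\Gamma_k\le A(k!)^{-1/(2k)}\le A\sqrt{e/k}$, so $\mathcal U_2=O(\mathcal L_2\log^2n)$.

Next, let $k$ attain $\mathcal L_1$. Put $k'=k\lceil\log_2n\rceil$ and $\delta=\max\{L_{k-1},L_0/n\}$. Then

$$\Gamma_{k'}\le\delta(L_0/\delta)^{k/k'}\le2\delta.$$

Hence $\mathcal U_1=O(\mathcal L_1\log n+\mathcal L_2)$, which proves the general claim.

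In case (a), $\Gamma_l=L_{l-1}$ for all $l$. Thus $\mathcal U_1=\mathcal L_1=n+\min\{nk,\sqrt nK\}$. Summing a geometric series gives $\mathcal U_2=\Theta(\mathcal L_2)=\Theta(\sqrt kK)$.

In case (b), $\Gamma_k\le e^\alpha L_{k-1}$, so $\mathcal U_1=O(\mathcal L_1)$. Since $\alpha\ne1/2$, the sum in $\mathcal U_2$ is bounded by a geometric series with ratio different from one. This gives

$$\mathcal U_2=O(\mathcal L_2),\qquad\mathcal L_2=n^{(1/2-\alpha)_+}K.$$

The two terms of $\mathcal L_1$ balance at $k_*=(K/\sqrt n)^{1/(1+\alpha)}$. If $k_*\le n$, then $\mathcal L_1=\Theta(n+nk_*)$. If $k_*>n$, then $\mathcal L_1=O(nk_*)$ and $nk_*=\sqrt nKk_*^{-\alpha}\le\mathcal L_2$. This proves the formula in (b).

Finally, $\max_bb^{1/2-\alpha}/p_b^2=O(n^{(1/2-\alpha)_+})$. For $\alpha>1/2$ this follows from the second term of $p_b$, and for $\alpha<1/2$ from the third. The algorithm of Corollary 2 therefore attains the same rate. ∎
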